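\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\de{{\rm d}}
\def\T{\mathcal T}
\def\one{\mathbf 1}

\title{Adaptive LASSO-type selection of mean reversion for ergodic diffusions with infinite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applied to interest rates, the LASSO can remove the mean reversion coefficient from the CKLS model and keep the intercept. The selected diffusion is still ergodic when its elasticity $\gamma$ exceeds $1/2$, but for $\gamma\le 3/4$ the Fisher information of the removed coefficient is infinite. We study this selection problem from discrete observations over a time span $T$. For $1/2<\gamma<3/4$ the rate of estimation is $T^{2-2\gamma}$, and we find the limit law of the $t$-statistic in closed form: its left tail is exactly $4(1-\gamma)$ times the Gaussian one. Explosive local alternatives are not contiguous. As a consequence the adaptive LASSO, tuned to have the oracle property, keeps nontrivial local power on that side. We compute this power and prove that no consistent selection rule does better. On the mean reverting side we find the sharp detection threshold of the LASSO.
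\end{abstract}

\section{Introduction}

The LASSO (Tibshirani, 1996) estimates a model and selects its terms through a single penalized minimization. With the data dependent weights of Zou (2006) it has the oracle property of Fan and Li (2001): null coefficients are eventually estimated by zero, and the others are estimated as well as if the null ones were known. In regular models this has a price. A rule that deletes a null coefficient with probability tending to one also deletes coefficients of the order of the standard error, so it cannot converge uniformly at the optimal rate (Leeb and P\"otscher, 2008). Kock (2016) found the same loss of local power at an autoregressive unit root.

De Gregorio and Iacus (2010) brought the method to discretely observed ergodic diffusions, using the quadratic approximation of Wang and Leng (2007). Their application is the CKLS model of Chan {\it et al.} (1992),
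\begin{equation}\label{sde}
\de X_t=(\alpha+\beta X_t)\de t+\sigma X_t^\gamma\de W_t .
\end{equation}
On U.S. interest rates, their strongly penalized fit removes $\beta$ and keeps $\alpha>0$. The outcome is none of the named submodels that they list. Its drift points upwards everywhere, and yet it is ergodic for every $\gamma>1/2$. This is the volatility-induced stationarity of Conley {\it et al.} (1997). The invariant law has a power tail, so the moment assumptions behind the oracle theorem fail for the model that was selected.

In this paper we ask how the LASSO decides whether $\beta=0$ when stationarity comes from the volatility alone. The answer changes at $\gamma=3/4$. For $1/2<\gamma<3/4$ we prove that the $t$-statistic $\T_n$ of $\beta$ satisfies, under $\beta=0$,
\begin{equation}\label{main}
P(\T_n<-x)\to 4(1-\gamma)\,\Phi(-x)\qquad\text{for every }x\ge0,
\end{equation}
where $\Phi$ is the standard normal distribution function. We also give the right tail explicitly. Thus the usual one-sided test, and the LASSO with a fixed penalty, find spurious mean reversion up to twice as often as Gaussian theory predicts. In the same range the price of the oracle property is paid on one side only. For small $\beta\ge0$ the LASSO converges uniformly at the rate $T^{2-2\gamma}$, whatever admissible penalty is used, and it is asymptotically minimax among estimators that select consistently.

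Gaussian limits for the CKLS drift are obtained in Mishura {\it et al.} (2022), for $\beta<0$, and in the recent preprints arXiv:2612.12611 and arXiv:2612.18404. The case $\beta=0$, $\gamma=1/2$, which is not ergodic, is treated by Ben Alaya and Kebaier (2012) and Ben Alaya {\it et al.} (2020). The general theory of Suzuki and Yoshida (2020) deduces selection consistency of penalized quadratic approximations from the behavior of the initial estimator. Our questions concern the law of that estimator and the local power of the selection.

Several of our tools are known. Limit theorems for integrals along a recurrent diffusion by time change and Brownian scaling are developed in Kim and Park (2017), and we claim no novelty for that step. Power functionals of Brownian motion at an inverse local time go back to Biane and Yor (1987). Gamma ratios like the one in Lemma \ref{laplace} occur in Pitman and Yor (1997). Integrating a transform over its scale in order to reach a self-normalized ratio is a device of Logan {\it et al.} (1973). To our knowledge the closed form of the limit law, the failure of contiguity in this model and the optimality of the LASSO are new.

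Section \ref{sec1} describes the model and the estimators. Section \ref{sec2} states the limit laws and the selection properties. Section \ref{sec3} gives numerical consequences and returns to the interest rate example. All proofs are in Section \ref{sec4}.

\section{The LASSO problem for the CKLS model}\label{sec1}

Let $X$ solve \eqref{sde} with $X_0=x_0>0$. We observe it at the times $t_i=i\Delta_n$, $0\le i\le n$, and put $T=n\Delta_n$. We assume:
\begin{itemize}
\item[$\mathcal A_1$.] $\alpha>0$, $\sigma>0$ and $1/2<\gamma<1$.
\item[$\mathcal A_2$.] $\Delta_n\to0$ and $T\to\infty$.
\end{itemize}
The parameters $\alpha,\sigma,\gamma$ are unknown and fixed, while $\beta$ may depend on $n$. We write $P_\beta$ for the law of $X$, and
\[
\nu=2\gamma-1,\qquad a=\frac1{2-2\gamma},\qquad c=\frac{2\alpha}{\sigma^2\nu}.
\]
A scale function of $X$ is
\[
s_\beta(x)=\int_{x_0}^x\exp\{cy^{-\nu}-2a\beta y^{1/a}/\sigma^2\}\,\de y .
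\]
Since $s_\beta(0+)=-\infty$ and the coefficients have linear growth, $X$ stays in $(0,\infty)$. It is transient for $\beta>0$. For $\beta\le0$ it is ergodic, with invariant law $\pi_\beta(\de x)\propto\de x/(x^{2\gamma}s'_\beta(x))$. In particular
\[
\pi_0(\de x)=\frac{2\alpha}{\sigma^2}\,x^{-2\gamma}e^{-cx^{-\nu}}\de x
\]
is a Fr\'echet law, whose moment $\pi_0(x^p)$ is finite exactly for $p<\nu$. The Fisher information of $\theta=(\alpha,\beta)'$ at $\beta=0$ has entries
\[
\mathcal I^{kl}=\sigma^{-2}\pi_0(x^{k+l-2\gamma}),\qquad k,l\in\{0,1\},
\]
where the index $0$ refers to $\alpha$ and $1$ to $\beta$. The entries $\mathcal I^{00}$ and $\mathcal I^{01}$ are always finite, and $\mathcal I^{11}=\infty$ if and only if $\gamma\le3/4$.

We use the Euler quasi-likelihood in two steps. The diffusion parameters are estimated first and are not penalized. Any estimators with the following property may be used.
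\begin{itemize}
\item[$\mathcal B$.] For every sequence $\beta_n\to0$, under $P_{\beta_n}$,
$\tilde\sigma_n\stackrel p\to\sigma$ and $(\tilde\gamma_n-\gamma)\log T\stackrel p\to0$.
\end{itemize}
For example, the volatility contrast estimator based on the observations in $[0,1]$ has error $O_p(\Delta_n^{1/2})$ (Genon-Catalot and Jacod, 1993), and $P_{\beta_n}\to P_0$ in total variation on that interval. So $\mathcal B$ can be met as soon as $\Delta_n\log^2T\to0$. This is much weaker than the customary condition $n\Delta_n^2\to0$. Conditions $\mathcal A_1$, $\mathcal A_2$ and $\mathcal B$ are assumed from now on.

The contrast for the drift is
\[
\mathbb H_n(\theta)=\frac12\sum_{i=1}^n
\frac{\{X_{t_i}-X_{t_{i-1}}-\Delta_n(\alpha+\beta X_{t_{i-1}})\}^2}{\Delta_n\tilde\sigma_n^2X_{t_{i-1}}^{2\tilde\gamma_n}} .
\]
Let $\tilde\theta_n=(\tilde\alpha_n,\tilde\beta_n)'$ be its minimizer over $\mathbb R^2$. Its Hessian $H_n$ has entries $H_n^{kl}=\tilde\sigma_n^{-2}\Delta_n\sum_iX_{t_{i-1}}^{k+l-2\tilde\gamma_n}$. The $t$-statistic of $\beta$ is
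\[
\T_n=\tilde\beta_n\sqrt{J_n},\qquad J_n=H_n^{11}-(H_n^{01})^2/H_n^{00}.
\]
The LASSO-type estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)'$ minimizes
\begin{equation}\label{lasso}
\mathcal F(\theta)=(\theta-\tilde\theta_n)'H_n(\theta-\tilde\theta_n)
+\lambda_n\left(\frac{|\alpha|}{|\tilde\alpha_n|}+\frac{|\beta|}{|\tilde\beta_n|}\right),
\end{equation}
where a coordinate with zero initial estimate is held at zero. This is the drift part of the objective of De Gregorio and Iacus (2010), with their usual exponent one in the weights.

\section{Limit laws and oracle properties}\label{sec2}

We begin with the unpenalized estimator. Its rate is
\[
r_T=\begin{cases}
\sigma^{-2}(\alpha T)^{2-2\gamma},&1/2<\gamma<3/4,\\
\sigma^{-2}(2\alpha T\log T)^{1/2},&\gamma=3/4,\\
\{T(\mathcal I^{11}-(\mathcal I^{01})^2/\mathcal I^{00})\}^{1/2},&\gamma>3/4 .
\end{cases}
\]
The first line runs through all powers between the stationary rate $\sqrt T$ and the unit root rate $T$. In that range $0<\nu<1/2$ and $1<a<2$. Let $B$ be a standard Brownian motion with occupation densities $L_t^y$, and let $\tau=\inf\{t:L_t^0>2\}$. Put $f_\infty(y)=y^{-\nu}$ for $y>0$, $f_\infty(y)=0$ for $y\le0$, and
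\[
M=\int_0^\tau f_\infty(B_t)\de B_t,\qquad I=\int_0^\tau f_\infty^2(B_t)\de t,\qquad \T=M/\sqrt I .
\]
We have $0<I<\infty$ almost surely, because $2\nu<1$. For $\gamma\ge3/4$, let $\T$ denote a standard normal variable.

\begin{theorem}\label{th1}
Under $P_0$ we have $\tilde\alpha_n\stackrel p\to\alpha$ and $\T_n\stackrel d\to\T$. Moreover, $r_T\tilde\beta_n\stackrel d\to M/I$ if $\gamma<3/4$, and $r_T\tilde\beta_n\stackrel d\to N(0,1)$ if $\gamma\ge3/4$.
\end{theorem}

The variable $M/\sqrt I$ plays the role of the Dickey--Fuller statistic. Its law turns out to be elementary.

\begin{theorem}\label{th2}
Let $1/2<\gamma<3/4$ and $q=2/(a-1)=4(1-\gamma)/(2\gamma-1)$. The law of $\T$ is continuous and, for $x>0$,
\begin{align}
P(\T<-x)&=4(1-\gamma)\,\Phi(-x),\label{left}\\
P(\T>x)&=4(1-\gamma)\sum_{j\ge1}\bigl\{\Phi((jq+1)x)-\Phi((jq-1)x)\bigr\}.\label{right}
\end{align}
Furthermore, $P(|\T|>x)<2\Phi(-x)$.
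\end{theorem}

In particular $P_0(\tilde\beta_n<0)\to2-2\gamma$. The usual one-sided test against mean reversion is asymptotically oversized, although the two-sided test is conservative at every level. At $\gamma=3/4$ one has $q=2$, the series telescopes, and the formulas give the standard normal law.

We now turn to selection, with the conditions
\begin{itemize}
\item[$\mathcal C_1$.] $\lambda_n/\sqrt T\to0$;
\item[$\mathcal C_2$.] $\lambda_n\to\infty$.
\end{itemize}

\begin{theorem}[Oracle property]\label{th3}
If $\lambda_n\to\lambda\in(0,\infty)$, then
\[
P_0(\hat\beta_n<0)\to P(\T<-\sqrt{\lambda/2}),\qquad
P_0(\hat\beta_n>0)\to P(\T>\sqrt{\lambda/2}).
\]
If instead $\mathcal C_1$ and $\mathcal C_2$ hold, then $P_0(\hat\beta_n=0)\to1$ and, under $P_0$,
$\sqrt T(\hat\alpha_n-\alpha)\stackrel d\to N(0,1/\mathcal I^{00})$.
\end{theorem}

Call an estimator $\check\beta_n$ {\it sparse} if $P_0(\check\beta_n=0)\to1$. We allow it to use the whole path on $[0,T]$ and the true values of $\alpha,\sigma,\gamma$. In a locally asymptotically normal model, a sparse estimator also vanishes with probability tending to one under every local alternative. Below $\gamma=3/4$ this is no longer forced. Define
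\[
\Pi(h)=1-\exp\left\{-\frac{(2ah)^a}{\Gamma(1+a)}\right\}\quad(h>0),\qquad \Pi(h)=0\quad(h\le0).
\]

\begin{theorem}[Optimal local power]\label{th4}
Let $1/2<\gamma<3/4$ and assume $\mathcal C_1$ and $\mathcal C_2$.
\begin{itemize}
\item[(i)] If $r_T\beta_n\to h\in\mathbb R$, every sparse estimator satisfies
\[
\limsup_nP_{\beta_n}(\check\beta_n\ne0)\le\Pi(h).
\]
\item[(ii)] The LASSO attains this bound for every $h$: $P_{\beta_n}(\hat\beta_n\ne0)\to\Pi(h)$.
\item[(iii)] For every $x>0$,
\[
\lim_{n\to\infty}\ \sup_{0\le\beta\le r_T^{-1/2}}P_\beta\bigl(r_T|\hat\beta_n-\beta|>x\bigr)=1-\Pi(x).
\]
For every sparse estimator, the lower limit of the corresponding supremum is at least $1-\Pi(x)$.
\end{itemize}
\end{theorem}

The proof shows where the power comes from. When $\beta=h/r_T>0$, the process behaves at first like the stationary one. With probability about $\Pi(h)$, one excursion before time $T$ climbs high enough for the term $\beta X$ to take over, and the process then grows exponentially. After this escape the information exceeds every power of $T$, so the size of the penalty no longer matters.

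For negative $\beta$, part (i) shows that no sparse estimator converges uniformly at the rate $r_T$. The last result locates the values that the LASSO misses.

\begin{theorem}\label{th5}
Let $1/2<\gamma<3/4$ and assume $\mathcal C_1$ and $\mathcal C_2$. Put $\kappa=(2a)^{a-1}\Gamma(2-a)$ and, for a fixed $y>0$,
\[
\beta_n=-\frac y{r_T}\left(\frac{\lambda_n}{2\kappa}\right)^{2-2\gamma}.
\]
Then $P_{\beta_n}(\hat\beta_n=0)\to1$ if $y<1$, and $P_{\beta_n}(\hat\beta_n<0)\to1$ if $y>1$.
\end{theorem}

\section{Performance of the LASSO method}\label{sec3}

\subsection{Probabilities of false selection}

De Gregorio and Iacus (2010) use a mild penalty $\lambda=1$ and a strong penalty $\lambda=10$. Table \ref{tab1} gives the limiting probabilities that these penalties retain a null $\beta$. The entries are computed from Theorems \ref{th2} and \ref{th3}. They are limits for fixed $\gamma$, and we make no claim about their accuracy in small samples.
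\begin{center}
\fbox{\bf Table \ref{tab1} about here}
\end{center}
As $\gamma$ decreases from $3/4$, false selections move almost entirely to the mean reverting side. The one-sided test is easily repaired. For $0<\delta<1/2$, rejecting $\beta=0$ when
\begin{equation}\label{test}
\T_n<\Phi^{-1}\left(\frac{\delta}{\max\{1,4(1-\tilde\gamma_n)\}}\right)
\end{equation}
gives asymptotic size $\delta$ for every $\gamma\in(1/2,1)$.

\subsection{The interest rate example}

For the U.S. data, De Gregorio and Iacus (2010) report the quasi-likelihood estimate $1.44$ for $\gamma$. At such an elasticity $\mathcal I^{11}$ is finite, and the drift estimator from a continuous record is asymptotically normal by the ergodic theorem and the martingale central limit theorem. We have not treated the discretization for $\gamma\ge1$, and our results give no reason to revise their selection. The correction concerns series whose elasticity lies between the square root value $1/2$ and $3/4$.

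\section{Proofs}\label{sec4}

Throughout, $|\beta|\le1$, and $C$ denotes constants that do not depend on $n$ or $\beta$. For the standard facts on local times, time changes and comparison of solutions we refer to Revuz and Yor (1999).

Since the drift is linear, we have exactly
\[
X_{t_i}-X_{t_{i-1}}=\Delta_n(\alpha^\Delta+\beta^\Delta X_{t_{i-1}})+\varepsilon_i,\qquad
\varepsilon_i=\sigma\int_{t_{i-1}}^{t_i}e^{\beta(t_i-t)}X_t^\gamma\de W_t .
\]
Here $(\alpha^\Delta,\beta^\Delta)=(\alpha,\beta)(e^{\beta\Delta_n}-1)/(\beta\Delta_n)$, the last factor being $1$ at $\beta=0$. With $S_n^k=\tilde\sigma_n^{-2}\sum_iX_{t_{i-1}}^{k-2\tilde\gamma_n}\varepsilon_i$, the normal equations give
\begin{equation}\label{normal}
\tilde\beta_n-\beta^\Delta=\frac{S_n^1-S_n^0H_n^{01}/H_n^{00}}{J_n},\qquad
\tilde\alpha_n-\alpha^\Delta=\frac{S_n^0-H_n^{01}(\tilde\beta_n-\beta^\Delta)}{H_n^{00}} .
\end{equation}
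We shall also use the continuous counterparts of $S_n$ and $H_n$, and a truncated score:
\begin{gather*}
M_t^k=\sigma^{-1}\int_0^tX_u^{k-\gamma}\de W_u,\qquad
I_t^{kl}=\sigma^{-2}\int_0^tX_u^{k+l-2\gamma}\de u,\\
U_m^k(g)=\sum_{i=1}^n\one\{X_{t_{i-1}}\le m\}X_{t_{i-1}}^{k-2g}\varepsilon_i .
\end{gather*}

\begin{lemma}\label{moments}
(a) Let $p,p'\in\mathbb R$ and $t\le1$. For the process started at $x$, the ratio $\xi=X_t/x$ satisfies
\[
E\xi^p\le C(1+1/x)^C,\qquad E(\xi^p-\xi^{p'})^2\le Ct(1+1/x)^C .
\]
(b) If $\beta\le0$ and $\varphi\ge0$ is monotone, then $\sup_tE_\beta\varphi(X_t)\le C\pi_\beta(\varphi)$. For every $p<0$, $E_\beta X_t^p$ is bounded uniformly in $t\ge0$ and $|\beta|\le1$.
\end{lemma}

\begin{proof}
The generator $\mathcal L$ acts on powers by
\begin{equation}\label{gen}
\mathcal Lx^p=x^p\bigl\{p\alpha/x+p\beta+\tfrac12p(p-1)\sigma^2x^{2\gamma-2}\bigr\}.
\end{equation}
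For $p<0$ the braces are bounded above, because $-1<2\gamma-2<0$. Hence $EX_t^p\le Cx^p$. For $p\ge0$, linear growth gives $EX_t^p\le C(1+x)^p$. This proves the first bound. The braces are at most $C(1+1/x)$ in absolute value, so Dynkin's formula gives $|E\xi^p-1|\le Ct(1+1/x)^C$. Expanding the square gives the second bound.

By the comparison theorem, $E(\varphi(X_t)\mid X_0=x)$ is monotone in $x$. Its $\pi_\beta$-integral is $\pi_\beta(\varphi)$. The masses $\pi_\beta(0,x_0]$ and $\pi_\beta[x_0,\infty)$ are bounded below for $-1\le\beta\le0$, which proves the first claim in (b). For these $\beta$ we have $\pi_\beta\le C\pi_0$, so the negative moments are bounded. For $\beta>0$ they are smaller than for $\beta=0$, again by comparison.
\end{proof}

When $1/2\le g\le1$ we have $x^{1-2g}\le1+1/x$. Therefore, along every sequence $\beta_n\to0$,
\begin{equation}\label{cross}
H_n^{01}=O_p(T).
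\end{equation}

\begin{lemma}\label{discrete}
Let $\beta_n\le0$ and $\beta_n\to0$. Put $d_0^2=T$ and $d_1^2=T\pi_{\beta_n}((x\wedge T)^{2-2\gamma})$. Under $P_{\beta_n}$,
\[
M_T^k=O_p(d_k),\qquad S_n^k-M_T^k=o_p(d_k),\qquad H_n^{kl}-I_T^{kl}=o_p(d_kd_l).
\]
\end{lemma}

\begin{proof}
Let $\bar X_t=X_{t_{i-1}}$ on $[t_{i-1},t_i)$. Fix $K\ge1$ and put $\chi_t=\one\{\bar X_t\le KT\}$. Under $P_0$, $X$ is a nonnegative submartingale with mean $x_0+\alpha t$. By Doob's inequality and comparison, $\chi\equiv1$ on $[0,T]$ outside an event of probability at most $C/K$. It therefore suffices to prove the claims with $\chi$ inserted in all sums and integrals. Constants may now depend on $K$. Since $d_1^2\ge T/C$, Lemma \ref{moments}(b) gives, for every $p\ge0$,
\begin{equation}\label{trunc}
E\int_0^T\chi_t\bar X_t^{2k-2\gamma}(1+1/\bar X_t)^p\de t\le Cd_k^2 .
\end{equation}
Together with Lemma \ref{moments}(a), this yields $E\int_0^T\chi_tX_t^{2k-2\gamma}\de t\le Cd_k^2$. Thus $I_T^{kk}=O_p(d_k^2)$ and $M_T^k=O_p(d_k)$.

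By $\mathcal B$ there is $\eta_n\to0$ such that $\tilde\gamma_n$ lies in $G_n=\{g:|g-\gamma|\le\eta_n/\log T\}$ with probability tending to one. For $g\in G_n$, $x\le KT$ and large $n$,
\begin{equation}\label{logs}
|\log x|\,(x\vee x^{-1})^{2|g-\gamma|}\le C(1+1/x)\log T .
\end{equation}
The It\^o isometry, Lemma \ref{moments}(a) and \eqref{trunc} give $E|\partial_gU_{KT}^k(g)|\le Cd_k\log T$ on $G_n$. Integrating in $g$,
\[
E\sup_{g\in G_n}|U_{KT}^k(g)-U_{KT}^k(\gamma)|\le C\eta_nd_k .
\]
With $\xi_t=X_t/\bar X_t$, the same tools give
\begin{align*}
&E\Bigl(U_{KT}^k(\gamma)-\sigma\int_0^T\chi_tX_t^{k-\gamma}\de W_t\Bigr)^2\\
&\qquad\le CE\int_0^T\chi_t\bar X_t^{2k-2\gamma}\{(\xi_t^\gamma-\xi_t^{k-\gamma})^2+\Delta_n^2\xi_t^{2\gamma}\}\de t\le C\Delta_nd_k^2 .
\end{align*}
As $\tilde\sigma_n\stackrel p\to\sigma$, the claim on $S_n^k$ follows. Finally, \eqref{trunc}, \eqref{logs} and Lemma \ref{moments}(a) give
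\[
E\int_0^T\chi_t\sup_{g\in G_n}(\bar X_t^{k-g}-X_t^{k-\gamma})^2\de t\le C(\eta_n^2+\Delta_n)d_k^2 .
\]
The claim on $H_n^{kl}$ follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For $\beta\le0$, write $s_\beta(X_t)=\tilde B_{A_t}$, where $\tilde B$ is a Brownian motion with local times $\tilde L$ and $A$ is the quadratic variation of $s_\beta(X)$. The occupation formula gives
\begin{equation}\label{occ}
\int_0^t\varphi(X_u)\de u=c_\beta\int\varphi(x)\tilde L_{A_t}^{s_\beta(x)}\pi_\beta(\de x),\qquad
c_\beta=\int_0^\infty\frac{\de x}{\sigma^2x^{2\gamma}s_\beta'(x)} ,
\end{equation}
and $c_0=1/(2\alpha)$.

Take now $\beta=0$ and $R=\alpha T$. The process $t\mapsto\tilde B_{R^2t}/R$ is a Brownian motion. As only laws are involved, we may represent it by the same $B$ for every $T$. Taking $\varphi=1$ in \eqref{occ} shows that $\tau_T=A_T/R^2$ solves
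\[
\int L_{\tau_T}^{s_0(x)/R}\pi_0(\de x)=2 .
\]
For each $t$, $\int L_t^{s_0(x)/R}\pi_0(\de x)\to L_t^0$ by dominated convergence. Almost surely $L_t^0<2$ for $t<\tau$ and $L_t^0>2$ for $t>\tau$. Hence $\tau_T\to\tau$.

Define $f$ on $\mathbb R$ by $f(s_0(x))=x^{-\nu}/s_0'(x)$. This function is bounded, $f(y)\sim y^{-\nu}$ as $y\to\infty$, and
\[
\int_{-\infty}^0f^2(y)\de y=\int_0^{x_0}x^{-2\nu}e^{-cx^{-\nu}}\de x<\infty .
\]
With $f_R(y)=R^\nu f(Ry)$, the time change gives
\[
M_T^1=\frac{R^{1-\nu}}{\sigma^2}\int_0^{\tau_T}f_R(B_t)\de B_t,\qquad
I_T^{11}=\frac{R^{2-2\nu}}{\sigma^4}\int_0^{\tau_T}f_R^2(B_t)\de t .
\]

Suppose $\gamma<3/4$. Then $\int_{-\infty}^0f_R^2=R^{2\nu-1}\int_{-\infty}^0f^2\to0$. On $(0,\infty)$ we have $f_R\to f_\infty$ and $f_R\le Cf_\infty$. So $f_R\to f_\infty$ in $L^2_{\rm loc}$, and $\int_0^t(f_R-f_\infty)^2(B_u)\de u\to0$ for every $t$ by the occupation formula. The stochastic integrals therefore converge in probability, locally uniformly in time. Since $r_T=R^{1-\nu}/\sigma^2$,
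\begin{equation}\label{cont}
(M_T^1/r_T,\ I_T^{11}/r_T^2)\stackrel d\to(M,I)\qquad(T\to\infty).
\end{equation}

Suppose $\gamma=3/4$. Then $I_T^{11}=\sigma^{-4}R\int f^2(y)L_{\tau_T}^{y/R}\de y$ and $f^2(y)\sim1/y$. For fixed $\delta>0$, the ranges $y<1$ and $y>\delta R$ contribute $O(1)$ to the integral, because the local time is bounded and has compact support. On $[1,\delta R]$ the local time is uniformly close to $L_\tau^0=2$ when $\delta$ is small and $T$ is large. Thus $I_T^{11}/r_T^2\stackrel p\to1$, and $M_T^1/r_T\stackrel d\to N(0,1)$ by the martingale central limit theorem.

For all $\gamma$, the tail of $\pi_0$ shows that $d_1$ has the same order as $r_T$. Lemma \ref{discrete}, the ergodic theorem and the martingale central limit theorem give
\begin{equation}\label{alpha}
H_n^{00}/T\stackrel p\to\mathcal I^{00},\qquad S_n^0/\sqrt T\stackrel d\to N(0,\mathcal I^{00}).
\end{equation}
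If $\gamma\le3/4$, then $T=o(r_T^2)$. By \eqref{cross} and Lemma \ref{discrete}, $J_n=I_T^{11}+o_p(r_T^2)$, and the first numerator in \eqref{normal} is $M_T^1+o_p(r_T)$. The assertions follow. If $\gamma>3/4$, the argument for \eqref{alpha} gives $H_n/T\stackrel p\to\mathcal I$ and $S_n/\sqrt T\stackrel d\to N(0,\mathcal I)$. The matrix $\mathcal I$ is positive definite, and \eqref{normal} again concludes.
\end{proof}

\begin{lemma}\label{laplace}
Let $1/2<\gamma<3/4$. For $v>0$ and $|u|\le v$,
\begin{equation}\label{lt}
Ee^{uM-v^2I/2}=e^{-v^a\Psi(u/v)},\qquad
\Psi(w)=(2a)^a\,\frac{\Gamma(1-a)}{\Gamma(1+a)}\,\frac{\Gamma(a-(1+w)/q)}{\Gamma(-(1+w)/q)} .
\end{equation}
Here $\Psi>0$ on $(-1,1]$, $\Psi(-1)=0$ and $\Psi(1)=(2a)^a/\Gamma(1+a)$.
\end{lemma}

\begin{proof}
The last sentence follows from $2/q=a-1\in(0,1)$. Let $w=u/v\in(-1,1)$ and consider, on $(0,\infty)$,
\begin{equation}\label{ode}
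F''+2ux^{-\nu}F'+(u^2-v^2)x^{-2\nu}F=0 .
\end{equation}
The substitution $z=2avx^{1/a}$, $F=e^{-(1+w)z/2}G(z)$ turns it into Kummer's equation
\[
zG''+(1-a-z)G'-\mu G=0,\qquad\mu=-(1+w)/q .
\]
We take the following multiple of Tricomi's solution, which grows at most polynomially at infinity (Olver {\it et al.}, 2010, Section 13.2):
\[
G(z)={}_1F_1(\mu;1-a;z)+\frac{\Gamma(-a)\Gamma(\mu+a)}{\Gamma(a)\Gamma(\mu)}\,z^a\,{}_1F_1(\mu+a;1+a;z).
\]
Then $F$ is bounded and $F(0)=1$. Because $\mu/(1-a)=(1+w)/2$, the term of order $z$ in $F$ cancels. The term of order $z^a$ equals $-v^a\Psi(w)x$. All further terms of the convergent expansion are powers of $x$ with exponent at least $2/a>1$. Hence $F'$ is locally absolutely continuous on $[0,\infty)$, and $F'(0)=-v^a\Psi(w)$.

Let $M(t)$ and $I(t)$ be the integrals defining $M$ and $I$, taken up to time $t$. By the It\^o--Tanaka formula and \eqref{ode},
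\[
N_t=F(B_t^+)\exp\bigl\{uM(t)-\tfrac12v^2I(t)+\tfrac12v^a\Psi(w)L_t^0\bigr\}
\]
is a local martingale. With $\mathcal E_t=\exp\{uM(t)-u^2I(t)/2\}$, we have
\[
|N_t|\le C\mathcal E_te^{-(v^2-u^2)I(t)/2}\qquad(t\le\tau).
\]
Let $\rho_m=\inf\{t:I(t)\ge m\}$. By Novikov's criterion, $\mathcal E$ stopped at $\rho_m$ is a uniformly integrable martingale. Therefore $EN_{\tau\wedge\rho_m}=1$. The event $\{\rho_m<\tau\}$ contributes at most $Ce^{-(v^2-u^2)m/2}$ in absolute value. Letting $m\to\infty$ gives $EN_\tau=1$. This is \eqref{lt}, since $B_\tau=0$ and $L_\tau^0=2$. The case $|u|=v$ follows by monotone convergence as $v\downarrow|u|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Fix $|w|<1$. Differentiate \eqref{lt} twice in $u$, set $u=wv$, multiply by $v$ and integrate over $v>0$. Tonelli's theorem and the substitution $y=v\sqrt I$ give
\[
E\Bigl[\T^2\int_0^\infty ye^{w\T y-y^2/2}\de y\Bigr]=-\frac1a(\log\Psi)''(w)<\infty .
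\]
Using both signs of $w$, we find that $Ee^{|w\T|}$ and $E[|\T|\int_0^\infty e^{|w\T|y-y^2/2}\de y]$ are finite. This justifies the same calculation with one derivative and without the factor $v$:
\begin{equation}\label{mellin}
E\Bigl[\T\int_0^\infty e^{w\T y-y^2/2}\de y\Bigr]=-\frac{\Psi'(w)}{a\Psi(w)} .
\end{equation}
It also justifies expanding the left side in powers of $w$. As $aq=q+2$, the partial fraction expansion of $\Gamma'/\Gamma$ gives
\[
-\frac{\Psi'(w)}{\Psi(w)}=-\frac1{1+w}+\sum_{j\ge1}\left(\frac1{jq-1-w}-\frac1{jq+1-w}\right).
\]
Let $Z$ be standard normal. By the duplication formula,
\[
E|Z|^m\int_0^\infty y^{m-1}e^{-y^2/2}\de y=(m-1)!\,.
\]
Comparing the coefficients of $w^{m-1}$ in \eqref{mellin}, we obtain for every integer $m\ge1$
\begin{equation}\label{mom}
E\T^m=\frac{E|Z|^m}a\Bigl[(-1)^m+\sum_{j\ge1}\bigl\{(jq-1)^{-m}-(jq+1)^{-m}\bigr\}\Bigr].
\end{equation}

Let $Q_-(x)$ and $Q_+(x)$ be the right sides of \eqref{left} and \eqref{right}, and note that $4(1-\gamma)=2/a$. The interval $[(jq-1)x,(jq+1)x]$ is the rightmost fraction $2/q<1$ of $[((j-1)q+1)x,(jq+1)x]$. The latter intervals tile $[x,\infty)$, where the normal density decreases. Hence
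\begin{equation}\label{tile}
0\le Q_+(x)<\frac2a\cdot\frac2q\,\Phi(-x).
\end{equation}
For $x>0$ put $D(x)=P(\T>x)-Q_+(x)$ and $D(-x)=Q_-(x)-P(\T<-x)$. Since
\[
\int_0^\infty mx^{m-1}\,2\Phi(-zx)\de x=z^{-m}E|Z|^m\qquad(z>0),
\]
identity \eqref{mom} says that $\int_{\mathbb R}x^{m-1}D(x)\de x=0$ for every $m\ge1$. The function $D$ is bounded and decays exponentially. Its Fourier transform is therefore analytic in a strip, and all its derivatives vanish at zero. Thus $D=0$ almost everywhere. Since $Q_\pm$ are continuous and the tails of $\T$ are monotone, \eqref{left} and \eqref{right} hold for every $x>0$.

As $x\downarrow0$, $Q_-(x)\to1/a$ and, by a Riemann sum, $Q_+(x)\to2/(aq)=1-1/a$. So there is no atom at zero. Finally, \eqref{tile} and $1+2/q=a$ give $Q_-(x)+Q_+(x)<2\Phi(-x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The optimality conditions for \eqref{lasso} are
\begin{equation}\label{kkt}
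2H_n(\hat\theta_n-\tilde\theta_n)=-\lambda_n\bigl(z_0/|\tilde\alpha_n|,\ z_1/|\tilde\beta_n|\bigr)',
\end{equation}
where $z_0,z_1\in[-1,1]$ are subgradients of the absolute value at $\hat\alpha_n,\hat\beta_n$. Eliminating $\hat\alpha_n$ gives
\[
\frac{\hat\beta_n}{\tilde\beta_n}=1-\frac{\lambda_n\{z_1\,{\rm sgn}(\tilde\beta_n)-e_n\}}{2\T_n^2},\qquad
e_n=\frac{z_0\tilde\beta_nH_n^{01}}{|\tilde\alpha_n|H_n^{00}} .
\]
Suppose $|e_n|<1$. The left side cannot be negative, for then $z_1\,{\rm sgn}(\tilde\beta_n)=-1$ and the right side would exceed one. Considering the two remaining cases, we obtain
\begin{equation}\label{soft}
\hat\beta_n=\tilde\beta_n\left(1-\frac{\lambda_n(1-e_n)}{2\T_n^2}\right)^+ .
\end{equation}
Under $P_0$, $e_n\stackrel p\to0$ by Theorem \ref{th1}, \eqref{cross} and \eqref{alpha}. All the statements about $\hat\beta_n$ follow, because $\T_n\stackrel d\to\T$ and $\T$ has a continuous law. On $\{\hat\beta_n=0\}$, the first row of \eqref{kkt} and \eqref{normal} give
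\[
\hat\alpha_n-\alpha=S_n^0/H_n^{00}+O_p(\lambda_n/T).
\]
We conclude by $\mathcal C_1$ and \eqref{alpha}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
We write $\beta=\beta_n$.

{\it Step 1: the upper bound.} Under every $P_\beta$ the path stays in $(0,\infty)$, so the laws on $[0,t]$ are equivalent. Let $\Lambda_t$ be the density of $P_\beta$ with respect to $P_0$ on $[0,t]$. By Girsanov's theorem, $\log\Lambda_t$ equals $\beta M_t^1-\beta^2I_t^{11}/2$ under $P_0$ and $\beta M_t^1+\beta^2I_t^{11}/2$ under $P_\beta$. In each case $M^1$ is built from the driving Brownian motion. If $r_T\beta\to h\in\mathbb R$, then \eqref{cont} and Lemma \ref{laplace} give, under $P_0$,
\begin{equation}\label{lr}
\Lambda_T\stackrel d\to\Lambda(h)=e^{hM-h^2I/2},\qquad E\Lambda(h)=1-\Pi(h).
\end{equation}
For a sparse estimator, $\Lambda_T\one\{\check\beta_n=0\}$ has the same limit. By Fatou's lemma,
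\[
\liminf_nP_\beta(\check\beta_n=0)=\liminf_nE_0[\Lambda_T\one\{\check\beta_n=0\}]\ge1-\Pi(h).
\]
This proves (i).

In the next two steps, $\beta>0$, $\beta\to0$ and $r_T\beta\to h\in(0,\infty]$, with $\Pi(\infty)=1$. We show that
\begin{equation}\label{goal}
\liminf_nP_\beta\bigl(r_T|\hat\beta_n-\beta^\Delta|\le\delta\bigr)\ge\Pi(h)\qquad\text{for every }\delta>0 .
\end{equation}

{\it Step 2: escape.} Fix $h'\in(0,h)$ and define $T'$ by $r_{T'}\beta=h'$. Then $T'\to\infty$ and $T'/T\to(h'/h)^a<1$. Put $b=(\sigma^2/\beta)^a$, fix $K\ge1$, and let $\zeta$ be the hitting time of $Kb$.

Since $4-4\gamma=2/a>1$, formula \eqref{gen} gives $\mathcal Lx^{4-4\gamma}\ge x^{2-2\gamma}/C$. By Dynkin's formula,
\[
E_\beta I^{11}_{\zeta\wedge T'}\le C(Kb)^{2/a}\le CK^{2/a}\beta^{-2}.
\]
Thus $E_\beta|\log\Lambda_{\zeta\wedge T'}|\le C_K$. For $m>1$ it follows that
\[
P_\beta(\zeta>T')\le P_\beta(\Lambda_{T'}\le m)+\frac{C_K}{\log m}\le E_0(\Lambda_{T'}\wedge m)+\frac{C_K}{\log m}.
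\]
Apply \eqref{lr} at the horizon $T'$ and then let $m\to\infty$. We get
\[
\liminf_nP_\beta(\zeta\le T')\ge\Pi(h').
\]

After $\zeta$, the process $V_t=e^{-\beta t}X_{\zeta+t}/(Kb)$ starts at $1$ and solves
\[
\de V_t=\frac{\alpha e^{-\beta t}}{Kb}\de t+\sigma(Kb)^{\gamma-1}e^{-(1-\gamma)\beta t}V_t^\gamma\de W_{\zeta+t}.
\]
Its total drift is $\alpha/(Kb\beta)$, which tends to zero because $a>1$. Until $V$ leaves $(1/2,2)$, its quadratic variation is at most $4aK^{-1/a}$. By Doob's inequality, for large $n$ the probability that it ever leaves is at most $CK^{-1/a}$. Let $\Omega_n$ be the event that $\zeta\le T'$ and $V$ never leaves this interval. Then
\begin{equation}\label{escape}
\liminf_nP_\beta(\Omega_n)\ge\Pi(h')-CK^{-1/a}.
\end{equation}
Put $Y=Kbe^{\beta(T-\zeta)}$. Since $T/r_T$ is of order $T^\nu$, there is $c'>0$ such that, on $\Omega_n$ and for large $n$,
\begin{equation}\label{growth}
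Y\ge e^{c'T^\nu},\qquad\max_{[0,T]}X\le2Y,\qquad\min_{[T-2,T]}X\ge Y/3 .
\end{equation}

{\it Step 3: estimation after escape.} Let $\eta=1/48$. By $\mathcal B$ we may suppose $|\tilde\gamma_n-\gamma|\le\eta$. The conditional variance of $\varepsilon_i$ is at most $C\Delta_n(1+X_{t_{i-1}})^{2\gamma}$. For $|g-\gamma|\le\eta$, $m\ge1$, $x\le m$ and $k\in\{0,1\}$,
\[
x^{2k-4g}(1+x)^{2\gamma}(1+\log^2x)\le C(x^{-5}+m^{2-2\gamma+6\eta}).
\]
By Lemma \ref{moments}(b), both $U_m^k(g)$ and $\partial_gU_m^k(g)$ have $L^2$ norm at most $C\sqrt T\,m^{1-\gamma+3\eta}$. Integrating the derivative and summing over powers of two,
\[
E_\beta\sum_{m\in\{1,2,4,\dots\}}m^{-(1-\gamma+4\eta)}\sup_{|g-\gamma|\le\eta}|U_m^k(g)|\le C\sqrt T .
\]
On $\Omega_n$ the truncation at the power of two in $[2Y,4Y)$ has no effect. Hence $S_n^k=O_p(\sqrt T)\,Y^{1-\gamma+4\eta}$ on this event.

The observations in $[0,1]$ alone give $1/H_n^{00}=O_p(1)$. Those in $[T-2,T]$ give, by \eqref{growth}, $1/H_n^{11}=O_p(1)Y^{-(2-2\gamma-2\eta)}$ on $\Omega_n$. The same bound holds for $1/J_n$, because $(H_n^{01})^2/H_n^{00}=O_p(T^2)$ by \eqref{cross}. As $1-\gamma-6\eta>1/8$, equation \eqref{normal} yields
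\[
\tilde\beta_n-\beta^\Delta=O_p(T^{3/2})\,Y^{-1/8}\qquad\text{on }\Omega_n .
\]
Moreover,
\[
J_n(\hat\beta_n-\tilde\beta_n)^2\le\mathcal F(\hat\theta_n)\le\mathcal F(\tilde\theta_n)\le2\lambda_n ,
\]
so by $\mathcal C_1$ the difference $\hat\beta_n-\beta^\Delta$ obeys the same bound. By \eqref{growth}, $r_T(\hat\beta_n-\beta^\Delta)\one_{\Omega_n}\stackrel p\to0$. Letting $K\to\infty$ and $h'\uparrow h$ in \eqref{escape} proves \eqref{goal}.

{\it Step 4: conclusion.} The LASSO is sparse by Theorem \ref{th3}. So (ii) follows from (i) when $h\le0$, and from (i) and \eqref{goal} when $h>0$.

For (iii), take any sequence $0\le\beta\le r_T^{-1/2}$ and pass to a subsequence with $r_T\beta\to h\in[0,\infty]$. Note that $r_T|\beta^\Delta-\beta|\le C\Delta_n\to0$. If $h\ge x$, then \eqref{goal} bounds the upper limit of the error probability by $1-\Pi(h)\le1-\Pi(x)$. If $0<h<x$, the events $\{\hat\beta_n=0\}$ and $\{r_T|\hat\beta_n-\beta^\Delta|\le h/2\}$ are eventually disjoint. Their total probability tends to one by (i) and \eqref{goal}, and on both the normalized error is eventually below $x$. If $h=0$, the first event suffices. This proves the upper bound in (iii).

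Conversely, at $\beta=h/r_T$ with $h>x$, a sparse estimator has normalized error $h$ whenever it vanishes. By (i) this has probability at least $1-\Pi(h)+o(1)$. Let $h\downarrow x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Write $\beta=\beta_n$ and $b=(\sigma^2/|\beta|)^a$. Then
\[
\alpha T/b=(r_T|\beta|)^a=y^a\lambda_n/(2\kappa).
\]
By $\mathcal C_1$ and $\mathcal C_2$ we have $\beta\to0$, $b\to\infty$ and $b=o(T)$. The density of $\pi_\beta$ with respect to $\pi_0$ is $(c_0/c_\beta)\exp\{-2a(x/b)^{1/a}\}$, and $c_\beta\to c_0$. Substituting $x=bz^a$ and using dominated convergence,
\begin{equation}\label{info}
\frac{\beta^2T}{\sigma^2}\,\pi_\beta(x^{2-2\gamma})\sim\frac{2a\alpha T}b\int_0^\infty z^{1-a}e^{-2az}\de z=\kappa\,\frac{\alpha T}b=\frac{y^a\lambda_n}2 .
\end{equation}

We next prove a law of large numbers along the sequence. Let $p\in\{0,-2\gamma,2-2\gamma\}$, and let $\pi_{\beta,p}$ be the probability measure proportional to $x^p\pi_\beta(\de x)$. In the notation of \eqref{occ}, let $t(\ell)$ be the first time at which $\tilde L^0_{A_t}$ exceeds $\ell$. By the second Ray--Knight theorem, the local time at level $z$ at that moment has mean $\ell$ and variance $4\ell|z|$. Hence
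\begin{equation}\label{lln}
E_\beta\left|\frac{\int_0^{t(\ell)}X_t^p\de t}{c_\beta\,\ell\,\pi_\beta(x^p)}-1\right|
\le2\int\bigl(1\wedge\sqrt{|s_\beta(x)|/\ell}\bigr)\pi_{\beta,p}(\de x).
\end{equation}
The mass of $\pi_{\beta,p}$ outside $[1/K,Kb]$ is small for large $K$, uniformly for large $n$. This follows from $\pi_\beta\le C\pi_0$ for $p\le0$, and from the substitution in \eqref{info} for $p=2-2\gamma$. On $[1/K,Kb]$ we have $|s_\beta|\le C_Kb=o(T)$. So the right side of \eqref{lln} tends to zero for $\ell=(1\pm\delta)T/c_\beta$, with $0<\delta<1$ fixed. The case $p=0$ shows that the two times $t(\ell)$ enclose $T$ with probability tending to one. Letting $\delta\downarrow0$ gives
\[
\frac1{T\pi_\beta(x^p)}\int_0^TX_t^p\de t\stackrel p\to1 .
\]

Now $\pi_\beta(x^{2-2\gamma})\to\infty$ and $d_1^2\le T\pi_\beta(x^{2-2\gamma})$. Lemma \ref{discrete}, \eqref{cross} and \eqref{info} therefore give
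\[
H_n^{00}/T\stackrel p\to\mathcal I^{00},\qquad 2\beta^2J_n/\lambda_n\stackrel p\to y^a .
\]
By \eqref{normal} and Lemma \ref{discrete}, $\sqrt{J_n}(\tilde\beta_n-\beta^\Delta)=O_p(1)$ and $\tilde\alpha_n\stackrel p\to\alpha$. Consequently $\tilde\beta_n/\beta\stackrel p\to1$, $2\T_n^2/\lambda_n\stackrel p\to y^a$ and $e_n\stackrel p\to0$. The theorem follows from \eqref{soft}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ben Alaya, M., Kebaier, A. (2012). Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. {\it Stochastic Models} 28, 609--634.
\item Ben Alaya, M., Kebaier, A., Tran, N.K. (2020). Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations. {\it Scand. J. Statist.} 47; arXiv:1708.07070.
\item Biane, P., Yor, M. (1987). Valeurs principales associ\'ees aux temps locaux browniens. {\it Bull. Sci. Math.} 111, 23--101.
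\item Chan, K.C., Karolyi, G.A., Longstaff, F.A., Sanders, A.B. (1992). An empirical comparison of alternative models of the short-term interest rate. {\it J. Finance} 47, 1209--1227.
\item Conley, T.G., Hansen, L.P., Luttmer, E.G.J., Scheinkman, J.A. (1997). Short-term interest rates as subordinated diffusions. {\it Rev. Financ. Stud.} 10, 525--577.
\item De Gregorio, A., Iacus, S.M. (2010). Adaptive LASSO-type estimation for ergodic diffusion processes. arXiv:1002.1312.
\item Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Genon-Catalot, V., Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 119--151.
\item Kim, J., Park, J.Y. (2017). Asymptotics for recurrent diffusions with application to high frequency regression. {\it J. Econometrics} 196, 37--54.
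\item Kock, A.B. (2016). Consistent and conservative model selection with the adaptive Lasso in stationary and nonstationary autoregressions. {\it Econometric Theory} 32, 243--259.
\item Leeb, H., P\"otscher, B.M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. {\it J. Econometrics} 142, 201--211.
\item Logan, B.F., Mallows, C.L., Rice, S.O., Shepp, L.A. (1973). Limit distributions of self-normalized sums. {\it Ann. Probab.} 1, 788--809.
\item Mishura, Y., Ralchenko, K., Dehtiar, O. (2022). Parameter estimation in CKLS model by continuous observations. {\it Statist. Probab. Lett.} 184, 109391.
\item Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W., eds. (2010). {\it NIST Handbook of Mathematical Functions}. Cambridge University Press.
\item Pitman, J., Yor, M. (1997). On the lengths of excursions of some Markov processes. {\it S\'eminaire de Probabilit\'es XXXI}, 272--286.
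\item Revuz, D., Yor, M. (1999). {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Suzuki, T., Yoshida, N. (2020). Penalized least squares approximation methods and their applications to stochastic processes. {\it Jpn. J. Stat. Data Sci.} 3; arXiv:1811.09016.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. {\it J. Roy. Statist. Soc. B} 58, 267--288.
\item Wang, H., Leng, C. (2007). Unified LASSO estimation by least squares approximation. {\it J. Amer. Statist. Assoc.} 102, 1039--1048.
\item Zou, H. (2006). The adaptive Lasso and its oracle properties. {\it J. Amer. Statist. Assoc.} 101, 1418--1429.
\item arXiv:2612.12611 (2026). Local asymptotic normality for CKLS drift parameters under high-frequency sampling.
\item arXiv:2612.18404 (2026). Asymptotic normality and moment convergence of drift estimators in the CKLS model.
\end{list}

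\begin{table}[ht]
\centering
\begin{tabular}{c cc cc cc}
&\multicolumn{2}{c}{$\lambda=1$}&\multicolumn{2}{c}{$\lambda=10$}&\multicolumn{2}{c}{One-sided 5\% test}\\
$\gamma$&$\hat\beta_n<0$&$\hat\beta_n>0$&$\hat\beta_n<0$&$\hat\beta_n>0$&Size&Critical value\\
\hline
$0.55$&0.432&0.000&0.023&0.000&0.090&$-1.91$\\
$0.60$&0.384&0.000&0.020&0.000&0.080&$-1.86$\\
$2/3$&0.320&0.022&0.017&0.000&0.067&$-1.78$\\
$0.70$&0.288&0.092&0.015&0.000&0.060&$-1.73$\\
$[0.75,1)$&0.240&0.240&0.013&0.013&0.050&$-1.64$
\end{tabular}
\caption{Limiting probabilities, under $\beta=0$, that the LASSO selects a negative or a positive $\beta$. The last two columns give the asymptotic size of the Gaussian test against $\beta<0$ and the corrected critical value \eqref{test}.}
\label{tab1}
\end{table}

\end{document}
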